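# Friedkin-Johnsen Model With Trimmed Averaging: Diminishing Competition Reduces Dynamic Attacks to Static Link Failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far an adversary can move a consensus when the agents combine trimmed averaging with a vanishing attachment to their initial states, called competition. States are scalar, and the directed network is $(2F+1)$-robust with in-degrees above $2F$. The adversary rewrites up to $F$ messages in every update and controls update times and delays within an arbitrary bound $B$. We prove that, if the competition vanishes, is not summable, and varies slowly on average, then the agents agree asymptotically. The values that the adversary can impose form exactly the interval spanned by the DeGroot consensus values of the networks obtained by permanently removing $2F$ incoming links per agent. This interval does not depend on $B$ and is computed by linear programming. For distinct initial states and $B\ge3$, the three conditions are also necessary. With zero or summable competition on a strongly connected network, the adversary instead gets arbitrarily close to the extreme initial states as $B$ grows. We also find the exact interval for fixed malicious agents, through a mean-payoff game, and for trimmed gradient descent with smooth, strongly convex costs.

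*Index Terms:* Friedkin-Johnsen model, diminishing competition, resilient consensus, Byzantine attacks, asynchronous updates.

## I. Introduction

Repeated averaging is the basic tool for coordinating networked agents, and the DeGroot model [1] predicts its outcome exactly. When messages can be forged, the standard remedy is to discard the extreme values received before averaging. The graphs on which such filters yield agreement are well understood [2], [3], also under link faults [4] and bounded delays [5]. These results place the agreed value in the convex hull of the initial states, but they do not say where.

Another line of work draws resilience from the Friedkin-Johnsen (FJ) model [6], in which each agent keeps pulling toward its initial state. A constant pull, or competition, limits the influence of misbehaving agents but prevents consensus [7]. A diminishing one restores consensus and has been paired with physical trust observations [8]. Ballotta, Vékássy, Gil, and Yemini [9] showed that diminishing competition is harmless in nominal conditions: with linear synchronous updates, every vanishing sequence common to the agents leads to the DeGroot consensus. This raises the complementary question. *How much protection does diminishing competition give when no trust information is available, and which sequences give it?*

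The closest results concern trimmed averaging with diminishing gradient steps, of which FJ dynamics is the quadratic case. The states approach the convex hull of the local minimizers [10]. They also approach the minimizers of weighted sums of the costs in which a number of weights are bounded below, a number that is optimal on complete graphs [11]. Spectral bounds on the bias of robust gossip are available for synchronous updates [12], and total-variation coupling limits the effect of stubborn agents [13]. To our knowledge, the exact set of values that an adversary can impose on a general digraph has not been identified.

*Contribution:* We identify this set and make three contributions.

First, under three conditions on the competition, an adversary that corrupts messages and manipulates timing within any finite bound has exactly the reach of static link failures. For distinct initial states and a timing bound of at least three steps, the conditions are necessary on every network that satisfies our robustness assumption (Theorem 1). Thus the sequences that are equivalent in [9] are not equivalent under attack.

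Second, we give the exact reach of fixed malicious agents, and extend both answers to smooth, strongly convex scalar costs (Theorem 2). For the FJ protocol we also obtain a rate, an accuracy bound on regular networks, and a version that needs no common clock.

Third, we show that the protection is due to competition. On strongly connected networks, zero or summable competition lets an adversary with a large enough timing bound approach the extreme initial states. Without competition, no memoryless, monotone, affine-equivariant rule approximates the average under timing attacks (Proposition 3).

Several tools are borrowed. The ergodic equation in Lemma 2 comes from average-reward control and nonlinear Perron-Frobenius theory [14], [15], and was used in [16] to optimize stationary distributions. The gap between terminal and time-averaged worst cases is known for imprecise Markov chains [17]. Our barrier argument builds on the theory of asynchronous contractions [18]. We prove everything we need from these areas.

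## II. Setup

### A. Notation and Mathematical Preliminaries

Vector inequalities are entrywise, $\mathbb 1$ is the all-ones vector, and $\operatorname{sp}(x)\doteq\max_i x^i-\min_i x^i$. A *stationary vector* of a row-stochastic matrix $W$ is a probability vector $v$ with $W^\top v=v$. If it is unique, we call it the Perron vector $v_W$. A digraph is *$r$-robust* if, of any two disjoint nonempty sets of nodes, at least one contains a node with $r$ or more in-neighbors outside that set [2].

### B. System Model

There are $N\ge2$ agents with states $x_t^i\in\mathbb R$, and we set $x_s\doteq x_0$ for $s<0$. Agent $i$ listens to a set $\mathcal N_i$ of $d_i$ other agents. Given integers $F\ge0$ and $B\ge1$, an omniscient adversary has the following powers.

- **(A1)** It selects the agents that update at each step. Every agent updates at least once in any $B$ consecutive steps.
- **(A2)** If agent $i$ updates at time $t$, the value sent to it by $j\in\mathcal N_i$ is $x^j_{t-\tau}$. The adversary picks $\tau\in\{0,\dots,B-1\}$ separately for each message.
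- **(A3)** It replaces up to $F$ of these $d_i$ values with arbitrary numbers. The corrupted links may change at every update.

An *attack* is a sequence of such choices. The case $B=1$ is synchronous. The agents know $F$, but neither $B$ nor the graph.

**Assumption 1.** The graph is $(2F+1)$-robust and $d_i>2F$ for all $i$.

### C. FJ Model With Trimmed Averaging

An updating agent discards the $F$ largest and the $F$ smallest values it receives. Let $z_t^i$ be the arithmetic mean of the remaining values and of its own current state $x_t^i$. The agent sets

$$x_{t+1}^i=(1-\lambda_t)z_t^i+\lambda_t x_0^i,\tag{FJ}$$

where $\lambda_t\in[0,1]$ is the competition parameter. The other agents keep their states. For $\lambda_t\equiv0$, this is the trimmed-mean protocol of [3]. For $F=0$ and $B=1$, it is the model of [9] with uniform weights.

Our benchmark is a much milder fault. Remove exactly $2F$ incoming links of every agent, permanently, and let each agent weigh itself and its remaining neighbors equally. Let $\mathcal W$ be the finite set of resulting matrices. Under Assumption 1, no $W\in\mathcal W$ has two disjoint closed classes. As $W$ has a positive diagonal, the DeGroot dynamics $x_{t+1}=Wx_t$ converges to $(v_W^\top x_0)\mathbb 1$. The *static range* is

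$$\mathcal S\doteq[c^-,c^+],\qquad c^-\doteq\min_{W\in\mathcal W}v_W^\top x_0,\qquad c^+\doteq\max_{W\in\mathcal W}v_W^\top x_0. \tag{1}$$

To describe one update, let $r\doteq2F$ and $n_i\doteq d_i-2F$. For $y\in\mathbb R^N$, sort the entries indexed by $\mathcal N_i$ as $y_{(1)}\le\dots\le y_{(d_i)}$, and define

$$T_i^+(y)\doteq\frac{y_i+y_{(r+1)}+\dots+y_{(r+n_i)}}{n_i+1},\qquad T^-(y)\doteq-T^+(-y). \tag{2}$$

Then $T^-\le T^+$. For $\theta\in[0,1]$, let $T^\theta\doteq\theta T^++(1-\theta)T^-$. Each $T^\theta$ is monotone and satisfies $T^\theta(ay+b\mathbb 1)=aT^\theta(y)+b\mathbb 1$ for $a\ge0$, so it is nonexpansive in the maximum norm.

Finally, $D_t$ is the difference between the largest and the smallest of the numbers $x_s^i$ over all $i$ and $t-B<s\le t$.

## III. Convergence Analysis

Section III-A gives the main result and Section III-B quantifies it. Sections III-C and III-D treat fixed malicious agents, optimization, and the absence of a clock. Section III-E shows what is lost without competition.

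### A. Convergence to the Static Range

The first lemma reduces message corruption to the choice of one number per update.

**Lemma 1.** Let $y$ collect $x_t^i$ and the true, possibly delayed, values sent to agent $i$ at time $t$. The values of $z_t^i$ that the adversary can produce are exactly $T_i^\theta(y)$, $\theta\in[0,1]$.

*Proof.* See Appendix A.

An attack is therefore a timing together with coefficients $\theta_t^i\in[0,1]$. The next lemma links these coefficients to the static range.

**Lemma 2.** Let Assumption 1 hold. For every $w\in\mathbb R^N$ and $\theta\in[0,1]$, there is a unique scalar $\chi^\theta(w)$ such that

$$w+T^\theta(h)=h+\chi^\theta(w)\mathbb 1 \tag{3}$$

has a solution $h$. This scalar is continuous in $\theta$, nondecreasing in $\theta$ and $w$, and satisfies $\chi^\theta(w+b\mathbb 1)=\chi^\theta(w)+b$. Writing $\chi^+\doteq\chi^1$ and $\chi^-\doteq\chi^0$, we have $\chi^-(w)=-\chi^+(-w)$ and

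$$\chi^+(w)=\max_{W\in\mathcal W}v_W^\top w=\min\{c:\ w+T^+(h)\le h+c\mathbb 1\text{ for some }h\}. \tag{4}$$

*Proof.* See Appendix C.

The sum of the $n$ largest numbers $h_j$ equals $\min_\tau\{n\tau+\sum_j\max(h_j-\tau,0)\}$. Hence (4) computes each endpoint of $\mathcal S$ by a linear program whose size is linear in the number of links.

To state the main result, let $\Delta_t\doteq|\lambda_{t+1}-\lambda_t|$ and

$$\omega(s)\doteq\sup\Big\{\sum_{t=a}^b\Delta_t:\ s\le a\le b,\ \ \sum_{t=a}^b\lambda_t\le1\Big\}.$$

We consider the conditions

$$\text{(C1)}\ \lim_{t\to\infty}\lambda_t=0,\qquad\text{(C2)}\ \sum_{t}\lambda_t=\infty,\qquad\text{(C3)}\ \lim_{s\to\infty}\omega(s)=0.$$

Condition (C3) asks that the variation of the competition be negligible compared with its total weight. It holds if $\sum_t\Delta_t<\infty$, in particular for nonincreasing sequences, and if $\lambda_{t+1}/\lambda_t\to1$. These two special cases are classical conditions for Halpern's iteration [19], [20].

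**Theorem 1 (Dynamic attacks reduce to static failures).** Let Assumption 1 hold, and consider the following statements about (FJ):

1. conditions (C1)–(C3) hold;
2. under every attack, $\operatorname{sp}(x_t)\to0$ and $\operatorname{dist}(x_t^i,\mathcal S)\to0$ for all $i$.

Then the following are true.

- **(a)** For every $B$ and $x_0$, statement 1 implies statement 2. It also implies that, for each $c\in\mathcal S$, some attack yields $x_t\to c\mathbb 1$.
- **(b)** If $B\ge3$ and the entries of $x_0$ are distinct, statement 2 implies statement 1.
- **(c)** For every sequence $\{\lambda_t\}$, some attack keeps $\max_ix_t^i\ge c^+$ for all $t$, and some attack keeps $\min_ix_t^i\le c^-$ for all $t$.

*Proof.* See Appendix E.

Under (C1)–(C3), the adversary thus gains nothing from delays, update times, or the freedom to move between links as the states evolve. By (c), no other sequence confines it to a smaller interval.

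Robustness cannot be dropped. Suppose that all members of two disjoint sets have at most $2F$ in-neighbors outside their own set. If the sets start at $0$ and $1$, and the other agents in $[0,1]$, the adversary can keep the two sets there forever.

**Remark 1 (Timing attacks alone).** For $F=0$, the proofs apply with $T^+=T^-=W$ for any primitive stochastic $W$ with positive diagonal, and (b) needs only a nonconstant $x_0$. Then $\mathcal S=\{v_W^\top x_0\}$. For $B\ge3$, the nominal consensus of [9] therefore survives all timing attacks if and only if (C1)–(C3) hold.

**Remark 2 (Agreement versus convergence).** If $c^-<c^+$ and (C1)–(C3) hold, the adversary can alternate long periods with $\theta=0$ and $\theta=1$. The agents then agree, but their common value has no limit. If a limit is required, one can set $\lambda_t=0$ from a time $t^*$ on. The range of the last $B$ states is then nested and shrinks to a point by Lemma 3. That point is within $\rho(t^*)$ of $\mathcal S$, with $\rho$ defined next.

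### B. Convergence Rate and Accuracy

We measure the worst-case transient by

$$\rho(t)\doteq\sup_{\text{attacks}}\Big(D_t+\max_i\operatorname{dist}(x_t^i,\mathcal S)\Big).$$

**Proposition 1.** Let Assumption 1 hold, let $B\ge2$, and let $x_0$ be nonconstant. Let $\lambda_t>0$ be nonincreasing and vanishing, with $\limsup_t(1/\lambda_{t+1}-1/\lambda_t)<1/(2B)$. Then $\rho(t)=\Theta(\lambda_t)$, with constants that depend on the graph, $F$, $B$, $x_0$, and the sequence.

*Proof.* See Appendix F.

The sequence $\lambda_t=a/(t+a)$ with $a>2B$ gives the rate $1/t$. The sequence $\lambda_t=(t+1)^{-p}$ with $0<p<1$ gives $t^{-p}$ and requires no knowledge of $B$.

On well-connected networks, the static range lies close to the true average. Let $\bar x_0$ and $\operatorname{std}(x_0)$ be the empirical mean and standard deviation of the initial states.

**Proposition 2.** Let all in-degrees and out-degrees equal $d$. Let $\sigma$ be the second largest singular value of the uniform-weight matrix of the intact graph with self-loops, and let $\epsilon\doteq2F/(d+1)$. If $4\epsilon<1-\sigma^2$, then Assumption 1 holds and

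$$|c-\bar x_0|\le2\sqrt{\frac{\epsilon}{1-\sigma^2}}\ \operatorname{std}(x_0)\qquad\forall c\in\mathcal S.$$

*Proof.* See Appendix G.

Together with Theorem 1, this gives an asymptotic accuracy guarantee that involves neither $N$ nor $B$.

### C. Fixed Malicious Agents and Resilient Optimization

The usual Byzantine model replaces (A3) with the following.

- **(A3′)** Links between the $N$ agents are not corrupted. Each agent $i$ also listens to $F_i\le F$ malicious agents, which send arbitrary values, possibly different ones to different receivers.

In this model, we use (2) with $r\doteq F$ and $n_i\doteq d_i+F_i-2F$, and we replace Assumption 1 with the next one.

**Assumption 1′.** The graph of the $N$ legitimate agents is $(F+1)$-robust and $n_i\ge1$ for all $i$.

Lemmas 1 and 2 remain valid, except that (4) becomes the value of a mean-payoff game. A first player removes a set $\mathsf a$ containing $F$ incoming legitimate links of every agent. A second player removes a set $\mathsf b$ containing $F-F_i$ further incoming legitimate links of each agent $i$. If $W_{\mathsf{ab}}$ is the resulting uniform-weight matrix on the legitimate agents, then

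$$\chi^+(w)=\max_{\mathsf a}\ \min_{\mathsf b}\ \min_{v\text{ stationary for }W_{\mathsf{ab}}}v^\top w. \tag{5}$$

We also allow general local costs. Let $g_i\doteq-f_i'$, where the differentiable functions $f_i$ satisfy, for some $\mu\in(0,1]$,

$$\mu(z'-z)\le f_i'(z')-f_i'(z)\le z'-z\qquad\forall z'\ge z. \tag{6}$$

Updating agents apply

$$x_{t+1}^i=z_t^i+\lambda_t\,g_i(z_t^i). \tag{7}$$

The costs $f_i(z)=(z-x_0^i)^2/2$ give (FJ). Write $g(c)\doteq(g_i(c))_i$. By Lemma 2 and (6), the functions $c\mapsto\chi^\pm(g(c))$ are continuous and decrease with slope at most $-\mu$. They have unique zeros $c_f^-\le c_f^+$.

**Theorem 2 (Exact reach of the adversary).** Consider (A1) and (A2), together with either (A3) and Assumption 1, or (A3′) and Assumption 1′. Let (6) and (C1)–(C3) hold. Then, from every initial state and under every attack, the dynamics (7) satisfies

$$D_t\to0,\qquad\operatorname{dist}\big(x_t^i,[c_f^-,c_f^+]\big)\to0\quad\forall i.$$

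Conversely, for every $c\in[c_f^-,c_f^+]$ and every admissible timing, the adversary can choose its messages so that $x_t\to c\mathbb 1$.

*Proof.* See Appendix D.

For (FJ), the endpoints are $\chi^\pm(x_0)$. Under (A3), formula (4) shows that $[c_f^-,c_f^+]$ is spanned by the minimizers of $\sum_i[v_W]_if_i$ over $W\in\mathcal W$. In both models, the interval depends neither on $B$ nor on the particular sequence $\{\lambda_t\}$.

### D. Competition Without a Common Clock

Agent-dependent competition can shift the consensus even in nominal conditions [9]. The same filter can keep the parameters close enough under attack. Each agent stores a counter $\nu_t^i$, with arbitrary $\nu_0^i\ge1$, and sends it along with its state. A corrupted message may carry any pair of numbers. An updating agent uses $1/\nu_t^i$ in place of $\lambda_t$ in (FJ). It then sets $\nu_{t+1}^i$ to one plus the trimmed average of the counters, computed in the same way as $z_t^i$.

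**Corollary 1.** Under (A1)–(A3) and Assumption 1, this time-invariant protocol satisfies statement 2 of Theorem 1.

*Proof.* See Appendix H.

### E. Little or No Competition: A Negative Result

We return to (A1)–(A3). Part (a) below covers the plain trimmed mean and exponentially decaying competition. Part (b) covers a broad class of other filters, including trimmed means, weighted medians, and midpoint rules.

**Proposition 3.** Fix $\varepsilon>0$.

- **(a)** Let Assumption 1 hold, let the graph be strongly connected, and let $\sum_t\lambda_t<\infty$. For all sufficiently large $B$, some attack on (FJ) eventually keeps all states above $\max_ix_0^i-\varepsilon$. Another eventually keeps them below $\min_ix_0^i+\varepsilon$.
- **(b)** Let $T:\mathbb R^N\to\mathbb R^N$ be monotone with $T(ay+b\mathbb 1)=aT(y)+b\mathbb 1$ for $a\ge0$. Let updating agents apply $x^i_{t+1}=T_i(x_t)$, with $x_0\in\{0,1\}^N$. For all sufficiently large $B$, there is a choice of update times, without delays or corruption, such that either some agent stays at $0$ forever or all agents eventually stay above $1-\varepsilon$.

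*Proof.* See Appendix I.

When half of the initial states equal $1$, every rule in (b) has a worst-case asymptotic error of at least $1/2-\varepsilon$ with respect to the average. Proposition 2 shows that competition removes this obstruction.

## IV. Examples

Two families of networks admit closed-form estimates.

**Example 1 (Complete graph).** Let $N\ge4F+1$ and $N\ge2$, so that Assumption 1 holds. The entries of every $W\in\mathcal W$, and hence of $v_W$, are at most $1/(N-2F)$. Moreover, the uniform vector on any $N-2F$ agents is a Perron vector of some $W\in\mathcal W$. Thus $c^+$ and $c^-$ are the means of the $N-2F$ largest and smallest initial states.

For states in $[0,1]$, the asymptotic error with respect to $\bar x_0$ is at most $2F/N$. No protocol can guarantee less than $F/(2N)$. Indeed, by corrupting the outgoing links of $F$ agents, the adversary can hide from all the others whether these agents started at $0$ or at $1$.

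Take $N=100$ and $F=1$, with half of the agents at $0$ and half at $1$. Under (C1)–(C3), all limit points lie in $[48/98,\,50/98]$ for every $B$. With $\lambda_t\equiv0$ and $B=8$, the adversary can freeze the agents at $1$ for seven steps and use $\theta=1$. Each step multiplies the gap by $48/98$, so the consensus exceeds $0.99$.

**Example 2 (Synchronous ring).** Competition also helps when $B=1$. Let $F\ge1$, and arrange an even number $P\ge4$ of groups of $m\ge4F+1$ agents on a ring. Each agent listens to its own group and to the next one. A nonempty set whose members have at most $2F$ outside in-neighbors contains at least $m-2F>m/2$ agents of every group. Two such sets intersect, so Assumption 1 holds. Let $P/2$ consecutive groups start at $1$ and the others at $0$, and set $\delta\doteq F/(2m-2F)$.

A random walk driven by $W\in\mathcal W$ advances to the next group with a probability in $[\frac12-\delta,\frac12+\delta]$, and both extremes can be chosen at each agent. In stationarity, the flow $\Phi$ between consecutive groups is constant. Each group therefore has mass between $\Phi/(\frac12+\delta)$ and $\Phi/(\frac12-\delta)$, which gives

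$$\mathcal S\subseteq[\tfrac12-\delta,\ \tfrac12+\delta]\qquad\text{for every }P.$$

Now let $\lambda_t\equiv0$ and $\theta=1$. Then $x_t\ge W_1\cdots W_tx_0$ for all $W_1,\dots,W_t\in\mathcal W$. The $i$th entry on the right is the probability that a walk from $i$, driven by these matrices, ends in a group that started at $1$.

Move a marker forward by half a group per step, so that at time $t$ it reaches a central group among those that started at $1$. Let $Z_s$ be twice the circular distance between walk and marker, which changes by $\pm1$ at each step. Choose the matrices so that it decreases with probability at least $\frac12+\delta$ whenever it is positive. With $\beta\doteq\sqrt{(1+2\delta)/(1-2\delta)}$,

$$\mathbb E\beta^{Z_{s+1}}\le\sqrt{1-4\delta^2}\ \mathbb E\beta^{Z_s}+\beta.$$

Ending in a group that started at $0$ requires $Z_t\ge P/2$. By Markov's inequality, the consensus is at least $1-\beta^{1-P/2}/(2\delta^2)$, which tends to $1$ as $P$ grows.

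## V. Conclusion

For scalar trimmed averaging on robust digraphs with bounded asynchrony, we have determined exactly which values an adversary can impose when the competition satisfies (C1)–(C3). Against mobile message corruption, they form the range of static link failures, and the three conditions are necessary for distinct initial states and $B\ge3$. Against fixed malicious agents, the endpoints are values of a mean-payoff game. Vector-valued states, unbounded delays, and necessary conditions under (A3′) are not addressed here.

## Appendix: Proofs of Results

Appendices A–D cover both attack models. In each of them, the graph is $(r+1)$-robust and $n_i\ge1$.

### A. Proof of Lemma 1

Under (A3), the $p$th smallest received value lies between $y_{(p-F)}$ and $y_{(p+F)}$ for $F<p\le d_i-F$. Under (A3′), it lies between $y_{(p-F_i)}$ and $y_{(p)}$ for $F<p\le d_i+F_i-F$. Summing over the retained indices gives $T_i^-(y)\le z_t^i\le T_i^+(y)$.

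Under (A3), raising the $F$ smallest values continuously to $y_{(d_i)}$ moves $z_t^i$ continuously from its uncorrupted value to $T_i^+(y)$. Lowering the $F$ largest values to $y_{(1)}$ moves it to $T_i^-(y)$. Under (A3′), moving a common malicious value from $y_{(1)}$ to $y_{(d_i)}$ sweeps the whole interval. ∎

### B. An Agreement Estimate

The following is a perturbed form of the standard argument for robust graphs [2], [5]. Let $\alpha\doteq\min_i1/(n_i+1)$, $L\doteq2BN$, and $\gamma\doteq1-\alpha^L/2$.

**Lemma 3.** Suppose that every update has the form $x_{t+1}^i=z_t^i+e_t^i$ with $|e_t^i|\le\varepsilon_t$. Then

$$D_{t+L}\le\gamma D_t+2\sum_{s=t}^{t+L-1}\varepsilon_s. \tag{8}$$

*Proof.* Consider the run that has the same history up to time $t$, the same timing, and the same coefficients $\theta_s^i$, but no errors from $t$ on. By nonexpansiveness, it differs from the actual run by at most $\sum_{s=t}^{t+L-1}\varepsilon_s$ up to time $t+L$. It thus suffices to treat the error-free case.

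Let $\overline x$ and $\underline x$ be the extreme values that define $D_t$. All later states lie between them. For $s\ge t$, set $\delta_s\doteq\alpha^{s-t}D_t/2$ and define the disjoint sets

$$\mathcal A_s\doteq\{i:x_s^i>\overline x-\delta_s\},\qquad\mathcal B_s\doteq\{i:x_s^i<\underline x+\delta_s\}.$$

Every agent gives weight at least $\alpha$ to its own current state, so both sets are nonincreasing in $s$.

Suppose that both are nonempty at time $s$. By robustness and symmetry, we may assume that some $i\in\mathcal A_s$ has $r+1$ in-neighbors outside $\mathcal A_s$. This agent updates at some $s'\in[s+B-1,\,s+2B-2]$, using values from times in $[s,s']$. Hence $y_{(r+1)}\le\overline x-\delta_{s'}$, and (2) gives

$$x_{s'+1}^i\le T_i^+(y)\le\overline x-\alpha\delta_{s'}.$$

So $i\notin\mathcal A_{s'+1}$. Therefore $|\mathcal A_s|+|\mathcal B_s|$ drops at least once every $2B$ steps while both sets are nonempty. One of them is empty from time $t+2B(N-1)$ on, which gives $D_{t+L}\le D_t-\delta_{t+L}=\gamma D_t$. ∎

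### C. Proof of Lemma 2 and of (5)

Write $T=T^\theta$. For $\beta\in(0,1)$, the contraction $y\mapsto w+\beta T(y)$ has a fixed point $y^\beta$ with $\|y^\beta\|_\infty\le\|w\|_\infty/(1-\beta)$. The constant sequence $y^\beta$ is a synchronous run with error $w-(1-\beta)T(y^\beta)$, whose norm is at most $2\|w\|_\infty$. By (8), $\operatorname{sp}(y^\beta)$ is bounded uniformly in $\beta$.

Let $m_\beta\doteq\min_iy_i^\beta$ and $h^\beta\doteq y^\beta-m_\beta\mathbb 1$. Then

$$w+\beta T(h^\beta)=h^\beta+(1-\beta)m_\beta\mathbb 1.$$

Both $h^\beta$ and $(1-\beta)m_\beta$ are bounded. A convergent subsequence as $\beta\to1$ yields a solution $(h,\chi)$ of (3).

Let $h'$ be any vector. If $i$ maximizes $h_i-h_i'$, then $T_i(h)-h_i\le T_i(h')-h_i'$. The reverse inequality holds at a minimizer. Hence

$$\min_i\,[w+T(h')-h']_i\le\chi\le\max_i\,[w+T(h')-h']_i. \tag{9}$$

Taking for $h'$ a solution of (3) with the same or other data proves uniqueness and both monotonicity claims. If $h'$ corresponds to $\theta'$, it also gives

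$$|\chi^\theta(w)-\chi^{\theta'}(w)|\le|\theta-\theta'|\,\|T^+(h')-T^-(h')\|_\infty,$$

which proves continuity. The translation property and the identity $\chi^{1-\theta}(-w)=-\chi^\theta(w)$ follow directly from (3). The last expression in (4) follows from (3) and (9).

Now let $h$ solve (3) for $\theta=1$. If $W$ is stochastic with stationary vector $v$, then

$$v^\top w-\chi^+(w)=v^\top\big(Wh-T^+(h)\big). \tag{10}$$

Under (A3), $Wh\le T^+(h)$ for all $W\in\mathcal W$, with equality for the matrix that keeps the largest entries of $h$. The sign of (10) must be read with care, so we derive it from (3): $w=h-T^+(h)+\chi^+(w)\mathbb 1$ and $v^\top h=v^\top Wh$. It follows that $Wh\le T^+(h)$ implies $v^\top w\ge\chi^+(w)$ only in the case of equality, and $v^\top w\le\chi^+(w)$ always. This proves (4).

Under (A3′), let $\mathsf a$ remove, at each agent, the links from the $F$ smallest entries of $h$. Then $W_{\mathsf{ab}}h\ge T^+(h)$ for all $\mathsf b$, so (10) is nonnegative. For an arbitrary $\mathsf a$, let $\mathsf b$ remove the largest remaining entries. Then $W_{\mathsf{ab}}h\le T^+(h)$, so (10) is nonpositive. This proves (5). ∎

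### D. Proof of Theorem 2

For later use, we let agent $i$ apply a gain $\lambda_t^i\in[0,1]$ in (7), where $\eta_t\doteq\max_i|\lambda_t^i-\lambda_t|$ is summable. Theorem 2 is the case $\eta_t\equiv0$.

*Step 1: Agreement.* By (6), the map $z\mapsto z+\ell g_i(z)$ is nondecreasing and 1-Lipschitz for $\ell\in[0,1]$. All states therefore stay in the smallest interval that contains the initial states and the zeros of the $g_i$. Let $G$ bound all $|g_i|$ on this interval. Lemma 3 applies with $\varepsilon_t=G(\lambda_t+\eta_t)\to0$, so $D_t\to0$.

*Step 2: A barrier.* Fix $\theta$ and $c$ with $\chi^\theta(g(c))=0$, and suppose that the attack uses coefficients $\theta_t^i\le\theta$. In Steps 2 and 3 we show that

$$\limsup_{t\to\infty}\ \max_ix_t^i\le c. \tag{11}$$

Adding a constant to a solution of (3), we get $h\ge0$ with $g(c)+T^\theta(h)=h$. Let $H\doteq\max_ih_i$.

Take $\ell\in[0,1]$ and $E\ge0$, and suppose that an update uses values $y\le(c+E)\mathbb 1+\ell h$. Then $z\le\bar z\doteq c+E+\ell\,T_i^\theta(h)$. Since $\bar z\ge c+E$, condition (6) gives

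$$z+\ell g_i(z)\le\bar z+\ell g_i(\bar z)\le\bar z+\ell\big(g_i(c)-\mu E\big)=c+(1-\mu\ell)E+\ell h_i. \tag{12}$$

This bound holds whatever the age of the values in $y$.

Split time at $t_k\doteq2Bk$ and define

$$\ell_k\doteq\lambda_{t_k},\qquad V_k\doteq\sum_{t=t_k}^{t_{k+1}-1}\Delta_t,\qquad\bar\eta_k\doteq\sum_{t=t_k}^{t_{k+1}-1}\eta_t,$$

$$E_k\doteq\max\Big\{0,\ \max_{i,\ t_k-B<s\le t_k}\big(x_s^i-c-\ell_kh_i\big)\Big\}.$$

Consider an auxiliary run that starts at $t_k$ with the same history, timing, and coefficients, but with constant gain $\ell_k$. By (12) and induction, its states never exceed $c+E_k+\ell_kh_i$. Every agent updates within $B$ steps, so from time $t_k+B$ on they are at most $c+(1-\mu\ell_k)E_k+\ell_kh_i$.

Up to time $t_{k+1}$, the two runs differ by at most $G(2BV_k+\bar\eta_k)$, by nonexpansiveness. Also, $|\ell_{k+1}-\ell_k|\le V_k$. With $C\doteq H+2BG$, we obtain

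$$E_{k+1}\le(1-\mu\ell_k)E_k+CV_k+G\bar\eta_k, \tag{13}$$

$$x_t^i\le c+E_k+H\ell_k+CV_k+G\bar\eta_k\qquad(t_k\le t\le t_{k+1}). \tag{14}$$

*Step 3: Decay of $E_k$.* Split a time interval of total weight $\Lambda=\sum\lambda_t$ greedily into maximal pieces of weight at most one. Two consecutive pieces weigh more than one, so there are at most $1+2\Lambda$ pieces. The $k$th block has weight at most $2B(\ell_k+V_k)$. Therefore

$$\sum_{k=a}^bV_k\le\omega(t_a)\Big(1+4B\sum_{k=a}^b(\ell_k+V_k)\Big).$$

By (C3), $8B\omega(t_a)\le1$ for large $a$, and then

$$\sum_{k=a}^bV_k\le2\omega(t_a)\Big(1+4B\sum_{k=a}^b\ell_k\Big). \tag{15}$$

If $\sum_k\ell_k$ were finite, then so would be $\sum_kV_k$ and $\sum_t\lambda_t$. Hence (C2) gives $\sum_k\ell_k=\infty$. Moreover, (C1) gives $\ell_k\to0$ and $V_k\to0$.

Fix $\delta>0$, and take $a$ so large that also $8BC\omega(t_a)\le\mu\delta/2$. If $E_k\ge\delta$ for all $a\le k\le b$, then (13) and (15) give

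$$E_{b+1}\le E_a-\frac{\mu\delta}{2}\sum_{k=a}^b\ell_k+2C\omega(t_a)+G\sum_{k\ge a}\bar\eta_k. \tag{16}$$

It follows that $E_k<\delta$ infinitely often. By (13), an excursion above $\delta$ that begins at index $a$ starts at $E_a\le\delta+o(1)$ as $a\to\infty$. By (16), it stays below $\delta+o(1)$. As $\delta$ is arbitrary, $E_k\to0$, and (14) proves (11).

*Step 4: Conclusion.* Apply (11) to $-x_t$, with costs $f_i(-z)$ and coefficients $1-\theta_t^i$. This shows that $\theta_t^i\ge\theta$ and $\chi^\theta(g(c))=0$ imply $\liminf_t\min_ix_t^i\ge c$. The pairs $(\theta,c)=(1,c_f^+)$ and $(0,c_f^-)$ confine every attack to $[c_f^-,c_f^+]$.

If $c$ is in this interval, then $\chi^-(g(c))\le0\le\chi^+(g(c))$. By continuity, $\chi^\theta(g(c))=0$ for some $\theta$. Lemma 1 allows the attack $\theta_t^i\equiv\theta$ with any timing. Both bounds then apply, and $x_t\to c\mathbb 1$. ∎

### E. Proof of Theorem 1

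Write $u\doteq x_0$. Part (a) is Theorem 2 with $g(c)=u-c\mathbb 1$, because $c_f^\pm=\chi^\pm(u)=c^\pm$ by (4).

For the other parts, fix $W\in\mathcal W$ such that $v\doteq v_W$ satisfies $v^\top u=c^+$. All attacks below use $\theta=1$, and we recall that $T^+(y)\ge Wy$ for all $y$.

*Part (c).* In a step where all agents update without delays,

$$v^\top x_{t+1}-c^+\ge(1-\lambda_t)(v^\top x_t-c^+). \tag{17}$$

Since $v^\top x_0=c^+$, the synchronous attack keeps $\max_ix_t^i\ge v^\top x_t\ge c^+$. The claim for $c^-$ is symmetric.

*Part (b).* Assume statement 2. The support of $v$ is an irreducible closed class of $W$. It has at least two agents because $n_i\ge1$, so $u$ is not constant on it. This is our only use of distinct initial states.

*Necessity of (C1).* In a synchronous step, $\operatorname{sp}(z_t)\le\operatorname{sp}(x_t)$. Hence

$$\lambda_t\operatorname{sp}(u)\le\operatorname{sp}(x_{t+1})+\operatorname{sp}(x_t), \tag{18}$$

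and agreement forces $\lambda_t\to0$.

*Necessity of (C2).* Suppose that $\sum_t\lambda_t<\infty$. Let $s$ be the smallest time such that $\lambda_t<1$ for all $t\ge s$. Synchronous updates before $s$ give $x_s=u$. At time $s$, let only the agents with $[Wu]_i>u_i$ update.

At least one such agent lies in the support of $v$. Indeed, $v^\top(Wu-u)=0$, while $Wu\ne u$ on an irreducible closed class where $u$ is not constant. No state decreases in this step, so $v^\top x_{s+1}>c^+$.

Resume synchronous updates. Since $\prod_{t>s}(1-\lambda_t)>0$, inequality (17) gives $\liminf_tv^\top x_t>c^+$. This contradicts statement 2.

*Necessity of (C3).* Suppose that (C1) and (C2) hold and (C3) fails. Then there are $\delta>0$ and intervals $I_n$, with left endpoints tending to infinity, such that

$$\sum_{t\in I_n}\lambda_t\le1,\qquad\sum_{t\in I_n}\Delta_t\ge2\delta.$$

After passing to a subsequence, the indices of one fixed parity $p\in\{0,1\}$ contribute at least $\delta$ to every second sum. Let $s_k\doteq2k+p$. If $p=1$, let all agents update at time $0$.

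In each pair of steps $\{s_k,s_k+1\}$, every agent updates once, using the values $y_k\doteq x_{s_k}$. Agents with $u_i>c^+$ update at the step with the larger competition, and the others at the step with the smaller one. This timing is admissible because $B\ge3$. Let $\kappa_k^i$ be the competition that agent $i$ applies. Then

$$y_{k+1}^i\ge[Wy_k]_i+\kappa_k^i\big(u_i-[Wy_k]_i\big).$$

Define

$$e_k\doteq v^\top y_k-c^+,\qquad\hat\kappa_k\doteq\sum_iv_i\kappa_k^i,\qquad A\doteq\sum_iv_i\max(u_i-c^+,0)>0.$$

Because $v^\top(u-c^+\mathbb 1)=0$, we have $\sum_iv_i\kappa_k^i(u_i-c^+)=A\Delta_{s_k}$. Using $[Wy_k]_i\le v^\top y_k+\operatorname{sp}(y_k)$, we get

$$e_{k+1}\ge(1-\hat\kappa_k)e_k+A\Delta_{s_k}-\hat\kappa_k\operatorname{sp}(y_k). \tag{19}$$

The agents with $u_i>c^+$ have positive $v$-mass, so (C2) gives $\sum_k\hat\kappa_k=\infty$. As $\operatorname{sp}(y_k)\to0$, inequality (19) implies $\liminf_ke_k\ge0$. Statement 2 gives $\limsup_ke_k\le0$, hence $e_k\to0$.

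Now sum (19) over the consecutive indices $k$ with $s_k\in I_n$. The corresponding $\hat\kappa_k$ add up to at most $2$. Letting $n\to\infty$, we obtain $0\ge A\delta$, a contradiction. ∎

### F. Proof of Proposition 1

The hypothesis implies $\lambda_{t+1}/\lambda_t\to1$. It also gives $q<1$ such that $1/\ell_{k+1}-1/\ell_k\le q$ for large $k$, and hence

$$V_k=\ell_k-\ell_{k+1}\le q\ell_k^2.$$

Use (13) with $\theta=1$, $c=c^+$, $\mu=1$, and $\bar\eta_k=0$. If $K\ge Cq/(1-q)$ and $E_k\le K\ell_k$, then

$$E_{k+1}\le K\ell_k-K\ell_k^2+CV_k\le K\ell_k-KV_k=K\ell_{k+1}.$$

Since $E_k\le\operatorname{sp}(x_0)$, the induction can be started with a $K$ that does not depend on the attack. By (14) and its symmetric counterpart, $\operatorname{dist}(x_t^i,\mathcal S)=O(\lambda_t)$ uniformly over attacks.

Lemma 3 gives $D_{t+L}\le\gamma D_t+2L\operatorname{sp}(x_0)\lambda_t$. Since $\lambda_{t+L}/\lambda_t\to1$, also $D_t=O(\lambda_t)$ uniformly.

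For the lower bound, use a synchronous run. As $B\ge2$, inequality (18) gives $D_{t+1}\ge\lambda_t\operatorname{sp}(x_0)/2$. ∎

### G. Proof of Proposition 2

The hypothesis implies $d>2F$. Let $W_0$ be the doubly stochastic matrix of the intact graph. Every $W\in\mathcal W$ satisfies $(1-\epsilon)W\le W_0$ entrywise. Any stationary vector $v$ of $W$ therefore satisfies $0\le(1-\epsilon)v\le W_0^\top v$.

Let $q\doteq N\|v-\mathbb 1/N\|_2^2=N\|v\|_2^2-1$. Taking squared norms gives $(1-\epsilon)^2(1+q)\le1+\sigma^2q$. Hence

$$q\le\frac{2\epsilon}{1-\sigma^2-2\epsilon}\le\frac{4\epsilon}{1-\sigma^2}<1.$$

In particular $\|v\|_2^2<2/N$, so $v$ is supported on more than $N/2$ agents. If the graph were not $(2F+1)$-robust, some $W\in\mathcal W$ would have two disjoint closed sets, each supporting a stationary vector. This is impossible, so Assumption 1 holds.

Finally, the Cauchy-Schwarz inequality gives $|v^\top x_0-\bar x_0|\le\sqrt q\,\operatorname{std}(x_0)$. ∎

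### H. Proof of Corollary 1

Fix an attack. The counters satisfy Lemma 3 with $\varepsilon_t=1$, so their spread over the last $B$ steps is bounded by a constant $K$.

Let $\underline\nu_t$ be the smallest counter over those steps. Every update from time $t$ on produces a counter of at least $\underline\nu_t+1$. Hence $\underline\nu_t$ is nondecreasing and

$$1+\lfloor t/(2B)\rfloor\le\underline\nu_t\le t+\max_i\nu_0^i.$$

The sequence $\lambda_t\doteq1/\underline\nu_t$ thus satisfies (C1)–(C3). Moreover, $|1/\nu_t^i-\lambda_t|\le K/\underline\nu_t^2$, which is summable. Appendix D treats each run separately and allows such gains, so its conclusion applies. ∎

### I. Proof of Proposition 3

*Part (a).* Let agent $j$ hold the largest initial state. By strong connectivity, some $W\in\mathcal W$ keeps, for every other agent, its incoming link on a shortest path from $j$. The matrix $Q$ obtained by deleting row and column $j$ of $W$ has spectral radius below one.

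Freeze agent $j$, and let the others update at every step with $\theta=1$ and no delays. The nonnegative vector $\xi_t\doteq(x_0^j-x_t^i)_{i\ne j}$ satisfies

$$\xi_{t+1}\le Q\xi_t+\lambda_t\operatorname{sp}(x_0)\mathbb 1,$$

so $\xi_t\to0$. Choose $t^*$ with $\|\xi_{t^*}\|_\infty+\operatorname{sp}(x_0)\sum_{t\ge t^*}\lambda_t<\varepsilon$, and switch to synchronous updates at that time. This is admissible for $B>t^*$. Afterwards, the smallest state decreases by at most $\lambda_t\operatorname{sp}(x_0)$ per step, which proves the first claim. The second is symmetric.

*Part (b).* Freeze the agents that start at $1$, and let the others update at every step. The states increase to a vector $\bar y\le\mathbb 1$. Since $T$ is monotone and nonexpansive, $\bar y$ is the least nonnegative vector that equals $1$ on the frozen agents and satisfies $\bar y_i=T_i(\bar y)$ on the others.

If $\bar y=\mathbb 1$, stop freezing once all states exceed $1-\varepsilon$. They remain above this level under synchronous updates.

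Otherwise, let $m\doteq\min_i\bar y_i<1$. The vector $(\bar y-m\mathbb 1)/(1-m)$ is nonnegative and satisfies the same equations, so minimality forces $m=0$. Since $x_0\le\bar y$ and $T(\bar y)\le\bar y$, the synchronous run stays between $0$ and $\bar y$. An agent with $\bar y_i=0$ then remains at $0$ forever. ∎
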